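# Why Does ZIN Identify Invariant Features? A Short Proof Without Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data often come from several environments whose indexes were never recorded. Lin, Zhu, Tan and Cui proposed ZIN, a minimax method that infers environments from auxiliary variables, and their main theorem states that it selects exactly the invariant features. Their proof carries an approximation error through the minimax problem and balances it against the penalty weight. We give a shorter proof with no error estimates. The observation is that fitting the shared classifier is the same as fitting environment-specific classifiers to a constant partition, so the invariance condition alone fixes the objective at the invariant features. The argument recovers the whole theorem, makes its approximation assumption unnecessary, and gives a smaller threshold for the penalty weight. An example with two features shows that this threshold is sharp.

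## 1 Introduction

A classifier trained on pooled data may rely on correlations that change between environments. Invariant learning looks instead for features whose relation to the label stays fixed [1, 2]. Its standard forms need to know the environment of each sample.

For data without this information, Lin et al. [3] introduce ZIN. An adversary uses an auxiliary variable $Z$ to partition the data, and the learner is penalized when separate classifiers on the parts outperform a shared one. The main result of that paper [3, Theorem 2] says that the invariant feature mask is the unique minimizer of this objective.

Its proof [3, Appendix B.2] works with approximate values. Given a tolerance $\epsilon$ and a penalty weight $\lambda$, it makes three estimates, each with error $(1+2\lambda)\epsilon$: one at the invariant mask, one at masks with a spurious feature, and one at smaller masks. Since the error grows with $\lambda$, two opposing constraints on $\lambda$ must then be solved and reconciled.

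In this work, we remove that analysis. The invariance condition of [3] holds for every partition, including one that does not split the data at all. This single case determines the optimal risk of the shared classifier, and with it the exact value of the objective at the invariant mask. Every other mask is then excluded by substituting one partition.

Section 4 states the resulting bound (Theorem 1), recovers the theorem of [3] (Corollary 1), and shows that the threshold on $\lambda$ is sharp (Proposition 1). The complete proof of the first two statements is in Appendix B.1 and uses no outside result. Appendix A contains two extensions.

## 2 Related Work

The closest work is Lin et al. [3], from which we take the objective and all hypotheses. The final two comparisons in our proof are also theirs: a spurious feature costs $\lambda\delta C$, and a missing invariant feature costs $\gamma$. Our contribution is to reach these comparisons exactly, with the constant partition replacing the approximation assumption.

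Penalties that compare two classifiers were studied earlier for known environments. Chang et al. [4] express such a minimax game through the optimal risks of an environment-agnostic and an environment-aware predictor. Our Eq. (5) is this reformulation with an added supremum over partitions. To identify the risks with entropies, they assume sufficiently expressive predictors. For a different adversarial objective, Gu et al. [5] obtain a penalty threshold in the form of a ratio of bias to heterogeneity. Our threshold has the same form.

Several later works build on ZIN. Tan et al. [6] infer partitions without designated auxiliary information, and Lai and Wang [7] interpret the gradient form of its penalty as a total variation. Yang et al. [8] state a version of the identifiability theorem for graphs, keeping the original restrictions on $\epsilon$ and $\lambda$. We are not aware of an earlier simplification of the proof in [3].

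## 3 Preliminaries

We use the setting of [3, Section 5.2]. The input $X=[X_v;X_s]\in\mathbb R^d$ consists of invariant and spurious features, $Y$ is a class label, and $Z$ is the auxiliary variable. A mask $\Phi\in\{0,1\}^d$ sets the unselected coordinates to zero, and $\Phi_v$ selects exactly $X_v$. A *partition* is a measurable map $\rho=(\rho^{(1)},\dots,\rho^{(K)})$ from the values of $Z$ to probability vectors.

Let $\mathcal F=\{f_\omega\}$ be a nonempty class of classifiers and $\ell$ the cross-entropy loss. Define

$$
\mathcal R(\omega,\Phi)=\mathbb E\big[\ell(f_\omega(\Phi(X)),Y)\big],\qquad
\mathcal R_{\rho^{(k)}}(\omega,\Phi)=\mathbb E\big[\rho^{(k)}(Z)\,\ell(f_\omega(\Phi(X)),Y)\big].
$$

All expectations refer to one distribution, which may be empirical. Risks are taken to be finite, so that their differences are defined. For $\lambda\ge0$, ZIN minimizes

$$
\hat{\mathcal L}(\Phi)=\inf_\omega\ \sup_{\rho,\,\omega_1,\dots,\omega_K}
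\Big\{\mathcal R(\omega,\Phi)+\lambda\sum_{k=1}^K\big[\mathcal R_{\rho^{(k)}}(\omega,\Phi)-\mathcal R_{\rho^{(k)}}(\omega_k,\Phi)\big]\Big\}. \tag{1}
$$

The infimum and supremum need not be attained.

The hypotheses involve two optimal risks. The first is the conditional entropy $H(\Phi)=H(Y\mid\Phi(X))$, the least expected loss of any classifier that sees $\Phi(X)$. The second is defined in [3] as the least partitioned risk:

$$
H_\rho(\Phi)=H(Y\mid\rho(Z),\Phi(X)):=\inf_{\omega_1,\dots,\omega_K}\sum_{k=1}^K\mathcal R_{\rho^{(k)}}(\omega_k,\Phi). \tag{2}
$$

The loss is nonnegative and a classifier may ignore its inputs. Hence, for all $\omega$ and $\Phi$,

$$
0\le H(Y\mid X)\le H(\Phi)\le\min\{H(Y),\ \mathcal R(\omega,\Phi)\}. \tag{3}
$$

## 4 Identifiability Without Approximation

### 4.1 Method

Problem (1) appears to involve two kinds of fit, a shared classifier and a family of environment-specific ones. However, for the constant partition $\rho_0\equiv(1,0,\dots,0)$, Eq. (2) is exactly the optimal risk of the shared classifier. The whole objective can therefore be written in terms of the numbers $H_\rho(\Phi)$. The conditions on $Z$ below are statements about these same numbers, so nothing needs to be approximated.

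### 4.2 Sufficient Conditions for Identifiability

We recall the hypotheses of [3] with their original numbering. Here $X_1$ and $X_2$ denote groups of coordinates, and the empty group corresponds to the zero mask.

**Assumption 1.** For each $\Phi$ and $\epsilon>0$, some $\omega$ satisfies $\mathcal R(\omega,\Phi)\le H(\Phi)+\epsilon$.

**Assumption 2.** There is $\delta>0$ such that, for all $\rho$, $X_1\subseteq X_s$ and $X_2\subseteq X$,

$$
H(Y\mid X_1,X_2)-H(Y\mid\rho(Z),X_1,X_2)\ \ge\ \delta\,\big[H(Y\mid X_1)-H(Y\mid\rho(Z),X_1)\big].
$$

**Assumption 3.** There is $\gamma>0$ such that $H(Y\mid X_1,X_2)\le H(Y\mid X_1)-\gamma$ whenever $X_2$ is nonempty and disjoint from $X_1$.

Assumption 2 prevents additional features from hiding instability, and Assumption 3 rules out redundant features. Assumption 1 is listed only so that we can state the original theorem. The next two conditions concern $Z$.

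**Condition 1 (Invariance preserving).** $H_\rho(\Phi_v)=H(\Phi_v)$ for every $\rho$.

**Condition 2 (Non-invariance distinguishing).** There is $C>0$ such that each spurious coordinate $X_s^j$ admits a partition $\rho$ with $H(Y\mid X_s^j)-H(Y\mid\rho(Z),X_s^j)\ge C$.

Write $I=H(Y\mid X_v)-H(Y\mid X)$ for the information about the label that the spurious features add. By (3), $0\le I\le H(Y)$. The following two statements are proved in Appendix B.1.

**Theorem 1.** *Suppose Assumptions 2–3 and Conditions 1–2 hold. Then, for every $\lambda\ge0$ and every $\Phi\ne\Phi_v$,*

$$
\hat{\mathcal L}(\Phi)-\hat{\mathcal L}(\Phi_v)\ \ge\ \min\{\gamma,\ \lambda\delta C-I\}.
$$

*In particular, $\Phi_v$ is the unique minimizer whenever $\lambda>I/(\delta C)$.*

**Corollary 1 (Theorem 2 of [3]).** *Suppose Assumptions 1–3 and Conditions 1–2 hold, and*

$$
0<\epsilon<\frac{C\gamma\delta}{4\gamma+2C\delta H(Y)},\qquad
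\frac{H(Y)+\delta C/2}{\delta C-4\epsilon}-\frac12\ \le\ \lambda\ \le\ \frac{\gamma}{4\epsilon}-\frac12. \tag{4}
$$

*Then $\hat{\mathcal L}(\Phi_v)<\hat{\mathcal L}(\Phi)$ for every $\Phi\ne\Phi_v$.*

Letting $\epsilon\to0$ in the original theorem already covers all $\lambda>H(Y)/(\delta C)$, but that route relies on Assumption 1. Theorem 1 drops the assumption and replaces $H(Y)$ by $I$.

### 4.3 Necessity of the Penalty Threshold

The shorter argument loses nothing in the threshold. The following result is proved in Appendix B.2.

**Proposition 1.** *There is a problem with one invariant and one spurious feature, satisfying Assumptions 1–3 and Conditions 1–2, in which $\Phi_v$ is the unique minimizer if and only if $\lambda>I/(\delta C)$.*

## 5 Concluding Remarks

The identifiability theorem for ZIN follows from one exact formula for the objective and one substitution per mask. The constant partition removes the approximation assumption, the three error estimates, and the balancing of $\epsilon$ against $\lambda$. Like the original theorem, our result concerns global minimizers over feature masks for a fixed distribution. It does not address sampling error, the gradient surrogate used in training, or general nonlinear feature extractors.

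## A More Theoretical Results

Neither extension below is needed for Theorem 1 or Corollary 1.

### A.1 Extension to Other Loss Functions

The proof uses no property of the loss except (3). These inequalities hold for any nonnegative loss if $H(Y\mid\cdot)$ denotes the optimal risk and $H(Y)<\infty$ the optimal risk of a constant prediction. Theorem 1 and Corollary 1 therefore hold for every such loss, including squared error. This gives the sufficiency part of [3, Theorem 3].

### A.2 Extension to Unrestricted Optimal Risks

Following [3], the infimum in (2) ranges over $\mathcal F$. One might instead state the hypotheses for $H^*_\rho(\Phi)$, the same infimum over all measurable classifiers, and allow $\mathcal F$ a fixed error $\epsilon$. The conclusion still holds on the whole closed interval (4).

**Proposition 2.** *Suppose Assumptions 2–3 and Conditions 1–2 hold with $H_\rho^*$ in place of $H_\rho$. If $\epsilon$ and $\lambda$ satisfy (4), and $H_\rho(\Phi)\le H^*_\rho(\Phi)+\epsilon$ for all $\rho$ and $\Phi$, then $\hat{\mathcal L}(\Phi_v)<\hat{\mathcal L}(\Phi)$ for every $\Phi\neq\Phi_v$.*

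*Proof.* Let $\mathcal L^*$ be the right side of Eq. (5) below, with $H^*_\rho$ in place of $H_\rho$. Since $H^*_{\rho_0}(\Phi)=H(\Phi)$, the argument following (5) applies unchanged. For $\Phi\ne\Phi_v$ it gives

$$
\mathcal L^*(\Phi)-\mathcal L^*(\Phi_v)\ \ge\ \min\{\gamma,\ \lambda\delta C-H(Y)\}\ \ge\ 2(1+2\lambda)\epsilon .
$$

The last inequality rearranges the two bounds on $\lambda$ in (4), using $4\epsilon<\delta C$.

The right side of (5) equals $(1+\lambda)H_{\rho_0}-\lambda\inf_\rho H_\rho$, and $0\le H_\rho-H_\rho^*\le\epsilon$. Thus $-\lambda\epsilon\le\hat{\mathcal L}-\mathcal L^*\le(1+\lambda)\epsilon$ at every mask. It follows that $\hat{\mathcal L}(\Phi)-\hat{\mathcal L}(\Phi_v)\ge(1+2\lambda)\epsilon>0$. ∎

In this variant, Assumption 1 cannot replace the bound for all $\rho$. Take the distribution of Appendix B.2, which satisfies the starred hypotheses. Its features are never zero, so a single classifier $f$ can read the mask from its input and predict optimally for each mask. The class $\mathcal F=\{f\}$ satisfies Assumption 1. Its penalty is identically zero, however, so ZIN selects both features.

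## B Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Since $\sum_k\rho^{(k)}=1$, the expression in braces in (1) equals

$$
(1+\lambda)\,\mathcal R(\omega,\Phi)-\lambda\sum_k\mathcal R_{\rho^{(k)}}(\omega_k,\Phi).
$$

The infimum acts only on the first term and the supremum only on the second. For the constant partition $\rho_0$ we have $H_{\rho_0}(\Phi)=\inf_\omega\mathcal R(\omega,\Phi)\ge H(\Phi)$. Therefore

$$
\hat{\mathcal L}(\Phi)=H_{\rho_0}(\Phi)+\lambda\sup_\rho\big[H_{\rho_0}(\Phi)-H_\rho(\Phi)\big]. \tag{5}
$$

Condition 1 applies to every partition, including $\rho_0$, so $\hat{\mathcal L}(\Phi_v)=H(\Phi_v)$.

Let $\Phi\ne\Phi_v$. If $\Phi$ selects a proper subset of $X_v$, substitute $\rho=\rho_0$ in (5). By Assumption 3,

$$
\hat{\mathcal L}(\Phi)\ \ge\ H(\Phi)\ \ge\ H(\Phi_v)+\gamma .
$$

Otherwise $\Phi$ selects a spurious coordinate $X_s^j$. Substitute the partition that Condition 2 provides for it. By Assumption 2, with $X_1=X_s^j$ and $X_2$ the selected features,

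$$
\hat{\mathcal L}(\Phi)\ \ge\ H(\Phi)+\lambda\big[H(\Phi)-H_\rho(\Phi)\big]\ \ge\ H(Y\mid X)+\lambda\delta C\ =\ H(\Phi_v)+\lambda\delta C-I. \qquad\blacksquare
$$

*Proof of Corollary 1.* The bound on $\epsilon$ in (4) gives $0<4\epsilon<\delta C$. Hence

$$
\lambda\ >\ \frac{H(Y)+\delta C/2}{\delta C}-\frac12\ =\ \frac{H(Y)}{\delta C}\ \ge\ \frac{I}{\delta C},
$$

and Theorem 1 applies. ∎

### B.2 Proof of Proposition 1

*Proof.* Let $X_v$ take the values $-1,1,2$ with probabilities $\frac14,\frac14,\frac12$. Set $Y=X_v$ if $X_v\ne2$, and otherwise let $Y$ be an independent fair sign. Independently of $(X_v,Y)$, draw $Z$ uniformly from $\{1,2\}$ and a sign $N$ with

$$
P(N=1\mid Z=1)=0.8,\qquad P(N=1\mid Z=2)=0.9 .
$$

Put $X_s=YN$. Take $K=2$, and let $\mathcal F$ consist of all classifiers with strictly positive predicted probabilities. Any classifier is a limit of its mixtures with the uniform prediction, so the infima over $\mathcal F$ equal the unrestricted ones. In particular, Assumption 1 holds.

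Given $\rho$, draw an index $E$ from $\rho(Z)$ using fresh randomness. Then $H_\rho(\Phi)$ is the Shannon entropy $H(Y\mid\Phi(X),E)$. Measuring in bits, write $h=H(N)\in(0,1)$ and $h_\rho=H(N\mid E)$. The sign $X_s$ is independent of $(N,E)$, both unconditionally and given $X_v=2$. Given $X_s$, the variables $Y$ and $N$ determine each other. This yields the following values.

| Selected features | none | $X_v$ | $X_s$ | both |
|---|---|---|---|---|
| $H(\Phi)$ | $1$ | $1/2$ | $h$ | $h/2$ |
| $H_\rho(\Phi)$ | $1$ | $1/2$ | $h_\rho$ | $h_\rho/2$ |

Conditioning does not increase entropy, so $H(N\mid Z)=H(N\mid Z,E)\le h_\rho\le h$. The choice $E=Z$ attains the lower bound. The table now verifies Assumptions 2–3 and Conditions 1–2 with

$$
\delta=\tfrac12,\qquad \gamma=\tfrac12\min\{h,1-h\},\qquad C=h-H(N\mid Z)>0,
$$

and it gives $I=(1-h)/2$. By (5), the mask $\Phi$ that selects both features satisfies

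$$
\hat{\mathcal L}(\Phi)-\hat{\mathcal L}(\Phi_v)=\frac h2+\frac{\lambda C}{2}-\frac12=\lambda\delta C-I .
$$

Thus $\Phi_v$ is not the unique minimizer when $\lambda\le I/(\delta C)$. Theorem 1 covers all larger $\lambda$. ∎
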